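\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bD}{\mathbf{D}}

\title{A Short Proof that Chow-Liu Grouping Recovers Latent Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Choi, Tan, Anandkumar and Willsky that their CLGrouping algorithm recovers every minimal latent tree from the information distances between its observed nodes. The known proof assigns a surrogate to each hidden node and identifies each intermediate tree of the algorithm with a contraction of the latent tree. We give a proof that uses neither surrogates nor contractions. One application of the triangle inequality shows that the edges of the minimum spanning tree passing over a given hidden node have a common endpoint. They keep this endpoint until the algorithm visits it, and that visit creates the hidden node. The proof is self-contained and includes the recursive grouping subroutine, tied distances and the running time.
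\end{abstract}

\noindent{\bf Keywords:} Latent Tree Models, Structure Learning, Minimum Spanning Trees, Tree Metrics

\section{Introduction}\label{sec:intro}

A latent tree model explains the dependence among observed variables by a tree in which some of the nodes are hidden. For Gaussian and discrete models, the pairwise distributions determine distances that add along the paths of this tree. Learning the structure then amounts to rebuilding a tree from the distances between some of its nodes.

\citet{choi} introduced two algorithms for this task. {\em Recursive grouping} (RG) repeatedly detects and removes leaves. Their main algorithm, {\em CLGrouping}, starts from a minimum spanning tree (MST) of the observed nodes and rebuilds the neighborhood of each internal node in turn. It is called CLRG when RG does the rebuilding. The central result about it, their Theorem~10,\footnote{Numbered statements of \citet{choi} refer to arXiv:1009.2722.} says that these local repairs produce exactly the latent tree, and it bounds their total cost.

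This paper gives a simpler proof of that theorem, for the same algorithm, the same class of trees and the same time bound. It makes three contributions. Firstly, we replace the structural description of the MST by one inequality, which says that two disjoint MST edges cannot pass over the same hidden node. Secondly, we follow a single node of the latent tree through the algorithm, so the intermediate trees never have to be identified. Thirdly, we derive both the correctness of RG and a cubic bound on its cost from one identity. Like the theorem itself, the paper concerns exact distances. We do not treat the separate sample-based results of \citet[Theorems~11 and~12]{choi}.

\subsection{Related Work}

That an additive metric determines its minimal tree is classical \citep{buneman,waterman}. The issue here is why this particular sequence of local operations finds the tree.

The closest work is the original proof of \citet{choi}. It maps each hidden node to a nearest observed node, its {\em surrogate}, and shows that the nodes with a given surrogate form a subtree. The cut property of spanning trees then shows that contracting these subtrees gives the MST. Finally, an induction matches each intermediate tree with a partial contraction, and each call of RG with a subtree of that contraction. We use none of these steps. The algorithms and the test behind RG are theirs, as is the observation that each hidden node appears during the visit to one particular observed node. In the absence of ties, our common endpoint is their surrogate, although we never need this fact.

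\citet{kl} showed that CLGrouping can fail when the MST is not unique, and they removed the problem by ordering the observed nodes. We adopt this remedy. CLGrouping has also been extended to graphs with long cycles \citep{av}, to parallel computation \citep{huang} and to corrupted vector observations \citep{zt}. We know of no earlier proof of the exact-distance theorem that avoids describing the MST as a contraction.

Two of our tools are standard elsewhere. The inequality in Lemma~\ref{lem:mst} adapts the folklore proof that the edges of a Euclidean MST do not cross. The formula that speeds up RG is the limb length formula of phylogenetics \citep[see][]{cp}. Both are proved below.

\subsection{Paper Organization}

Section~\ref{sec:model} fixes the model and the notation. Section~\ref{sec:rg} treats RG. Section~\ref{sec:clg} states the property of the MST and the main theorem, and illustrates them. Section~\ref{sec:conclusion} concludes, and the proofs are in the Appendix.

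\section{Latent Trees and Information Distances}\label{sec:model}

\subsection{Information Distances}

Let $T=(W,E)$ be a finite tree with observed nodes $V=\{1,\ldots,m\}\subseteq W$. The other nodes are hidden. We assume that $T$ is {\em minimal} with respect to $V$, meaning that every node outside $V$ has degree at least three. Thus all leaves are observed, and internal nodes may be observed as well.

Consider random variables $(X_x)_{x\in W}$ that are Markov on $T$. Their {\em information distances} are
\[
d_{xy}:=-\log|\rho_{xy}| \qquad\text{or}\qquad
d_{xy}:=-\log\frac{|\det P^{xy}|}{\sqrt{\det P^{xx}\det P^{yy}}}
\]
in the Gaussian and the discrete case respectively \citep[for the latter, see][]{lake}. Here $\rho_{xy}$ is the correlation coefficient and $P^{xy}$ is the joint probability matrix over a common alphabet. As in \citet{choi}, we assume that $0<d_{xy}<\infty$ on every edge.

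If $y$ lies on the path from $x$ to $z$, conditional independence gives $\rho_{xz}=\rho_{xy}\rho_{yz}$ or $P^{xz}=P^{xy}(P^{yy})^{-1}P^{yz}$, and hence $d_{xz}=d_{xy}+d_{yz}$. So $d$ is the path metric of a tree with positive edge lengths, which is all that we use. The input to the algorithms is $\bD=[d_{ij}]_{i,j\in V}$, and arithmetic operations have unit cost.

\subsection{Mathematical Notation}

We write $[x,y]$ for the path from $x$ to $y$ in $T$. The {\em branches} at a node $c$ are the components of $T-c$. Each branch contains a leaf of $T$, and therefore an observed node. A pair $(x,y)$ {\em skips} $c$ if $x$ and $y$ lie in different branches at $c$, that is, if $c$ is an interior node of $[x,y]$.

For nonempty $A\subseteq W$, the {\em restriction} $T[A]$ is the union of the paths between members of $A$, with all degree-two nodes outside $A$ suppressed. Giving each of its edges $(x,y)$ the length $d_{xy}$ preserves distances, and $T[A]$ is minimal with respect to $A$. We call its nodes outside $A$ {\em new}. Restrictions have three elementary properties:
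\begin{itemize}
\item[(R1)] A node $c\notin A$ is new if and only if $A$ meets at least three branches at $c$.
\item[(R2)] No edge of $T[A]$ skips a node of $T[A]$.
\item[(R3)] If a branch $B$ contains all but at most one member of $A$, then it contains every new node.
\end{itemize}
The first two restate the definition. For (R3), let $x\notin B$. Since $B$ is connected, it lies inside one branch at $x$, so $A$ meets at most two branches at $x$.

\section{Recursive Grouping Given Information Distances}\label{sec:rg}

RG maintains a set $Y$ of active nodes, initially its input set. Put $\Phi_{ijk}:=d_{ik}-d_{jk}$. While $|Y|\ge3$, it performs the following round:
\begin{enumerate}
\item Partition $Y$ into {\em families}. Distinct nodes $i,j$ are in the same family if $\Phi_{ijk}$ has the same value for all $k\in Y\setminus\{i,j\}$. If this value is $-d_{ij}$, then $i$ is the {\em parent} of the family.
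\item For each family with at least two members, create a hidden parent if it has none, and compute the distances from this node. Join the parent to the other members, and replace the family in $Y$ by its parent.
\end{enumerate}
If two active nodes remain at the end, they are joined by an edge.

\begin{lemma}[\bf Correctness and Computational Complexity of RG]\label{lem:rg}
Given the distances within a nonempty set $A\subseteq W$, RG outputs $T[A]$ and can be carried out in time $O(|A|^3)$. A table of distances on any larger set of nodes can be extended to each new node in time linear in the number of nodes in the table.
\end{lemma}

The proof is in Appendix~\ref{app:rg}. Theorem~5 of \citet{choi} has an additional factor equal to the diameter of the tree, but the time bound for CLRG needs the cubic estimate. We obtain it by evaluating the same test more economically.

\section{CLGrouping Given Information Distances}\label{sec:clg}

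\subsection{A Property of the Minimum Spanning Tree}

Order the pairs of observed nodes by distance, breaking ties lexicographically. Let $M$ be the MST built by the algorithm of \citet{kruskal}, which scans the pairs in this order and keeps those that close no cycle.\footnote{For Gaussian and symmetric discrete models, $M$ is a Chow-Liu tree \citep{cl}, which explains the name CLGrouping.} If the MST is unique, the rule for ties has no effect. Let $J$ be the set of internal nodes of $M$, and let $\Delta(M)$ be its maximum degree.

\begin{lemma}[\bf Common Endpoint]\label{lem:mst}
The tree $M$ has the following properties:
\begin{enumerate}
\item[(i)] No edge of $M$ skips an observed node.
\item[(ii)] For each hidden node $c$, the edges of $M$ that skip $c$ have a common endpoint in $J$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:mst}.

\subsection{The CLRG Algorithm}

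CLRG maintains a tree $G$ and proceeds as follows:
\begin{enumerate}
\item Set $G:=M$.
\item Visit each $v\in J$ once, in any order. To visit $v$, let $A$ consist of $v$ and its neighbors in the current tree $G$. Delete the edges at $v$ and insert the output of RG on $A$.
\end{enumerate}

\begin{theorem}[\bf Correctness and Computational Complexity of CLRG]\label{thm:main}
For every minimal latent tree $T$, CLRG applied to $\bD$ outputs $T$, up to the names of the hidden nodes, in time $O(m^2\log m+|J|\,\Delta(M)^3)$.
\end{theorem}

This is Theorem~10 of \citet{choi}. The proof, in Appendix~\ref{app:main}, checks that each visit preserves the two properties in Lemma~\ref{lem:mst}, with the nodes of $G$ in place of $V$ and the unvisited nodes in place of $J$.

As an example, let $T$ have hidden nodes $g,h$ and edges
\begin{equation}\label{eq:example}
(1,g),\quad(2,g),\quad(g,h),\quad(h,3),\quad(h,4)
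\end{equation}
of lengths $2,1,1,1,2$. Then $M$ is the path $1,2,3,4$. The edges that skip $g$ meet at $2$, and those that skip $h$ meet at $3$. The visit to $2$ creates $g$ and turns $(2,3)$ into $(g,3)$, which still skips $h$ and still ends at $3$. The visit to $3$ then creates $h$.

\subsection{The Role of Ties}

Some rule for ties is necessary, as \citet{kl} observed, and the original proof also assumes one \citep[Appendix~A.3]{choi}. For instance, give the edges in \eqref{eq:example} the lengths $1,1,1,3,3$. The path $3,1,2,4$ is then an MST. Started from it, CLRG returns a star centered at $g$ and misses $h$.

Our particular rule costs no generality, because the proof of Theorem~\ref{thm:main} applies to every spanning tree with properties (i) and (ii). This includes every starting tree covered by the original proof. Indeed, such a tree is obtained by partitioning $T$ into subtrees $C_v$ with $C_v\cap V=\{v\}$ and contracting each of them. Its edge $(v,w)$ can skip only hidden nodes of $C_v\cup C_w$. Hence (i) holds, and every edge that skips a hidden node $c\in C_v$ ends at $v$. At least two edges are needed to connect the branches at $c$, so $v$ is internal and (ii) holds.

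\section{Conclusion}\label{sec:conclusion}

We proved that CLRG recovers every minimal latent tree by following one hidden node at a time. The MST edges that skip a hidden node share an endpoint, visits to other nodes preserve this endpoint, and the visit to it creates the node. The correctness argument uses only the fact that the local routine returns $T[A]$. It therefore applies to CLGrouping with any exact reconstruction method in place of RG.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:rg}: Correctness and Computational Complexity of RG}\label{app:rg}

We show by induction on $|Y|$ that RG, started from the active set $Y$, outputs $R:=T[Y]$. Paths, branches and leaves refer to $R$ unless stated otherwise. If $|Y|\le2$, then $R$ is a node or an edge and the claim is clear. Let $|Y|\ge3$. For $i\in Y$, let $p(i)$ be the neighbor of $i$ if $i$ is a leaf, and let $p(i):=i$ otherwise.

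{\em Families:} For distinct $i,j,k\in Y$, let $c$ be the node of $[i,j]$ nearest to $k$. Additivity gives
\begin{equation}\label{eq:median}
\tfrac12\,(d_{ij}+\Phi_{ijk})=d_{ic}.
\end{equation}
As $k$ varies, $c$ ranges over exactly the non-leaves of $R$ on $[i,j]$, which form the path $[p(i),p(j)]$. Indeed, $c$ is never a leaf, because $k\ne i,j$. Conversely, if a node of $[i,j]$ has a branch disjoint from $[i,j]$, then a leaf in that branch serves as $k$. A non-leaf with no such branch is interior to $[i,j]$ and has degree two, so it belongs to $Y$ and serves as $k$ itself.

By \eqref{eq:median}, $\Phi_{ijk}$ is therefore constant in $k$ if and only if $p(i)=p(j)$, and the constant is $-d_{ij}$ if and only if this node is $i$. So the families are the fibers of $p$, and the parent of a family, whether found or created, is its common value of $p$.

{\em Induction step:} It follows that a round outputs pendant edges of $R$ and removes their leaves from $Y$. Delete these leaves from $R$. Only the parents lose degree, and they are now active, so what remains is the restriction to the new active set. This set is smaller than $Y$. To see this, let $c$ be the second node of a path in $R$ with the most edges. All but at most one of its neighbors are leaves. Hence $p^{-1}(c)$ contains $c$ and a leaf if $c\in Y$, and it contains two leaves otherwise.

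{\em Distances and cost:} Put $\ell_i:=d_{i\,p(i)}$. For any one $j\neq i$, this is the minimum of \eqref{eq:median} over $k$, so all the $\ell_i$ are found in time $O(|Y|^2)$. Since $d_{ij}=\ell_i+d_{p(i)p(j)}+\ell_j$, the nodes $i,j$ are in one family exactly when $d_{ij}=\ell_i+\ell_j$, and $i$ is then its parent exactly when $\ell_i=0$. If $h$ is created with children $i$ and $j$, then
\begin{equation}\label{eq:update}
d_{hx}=\max\{d_{ix}-\ell_i,\ d_{jx}-\ell_j\}\qquad\text{for all }x\in W.
\end{equation}
This is because both terms are at most $d_{hx}$ by the triangle inequality, and $h$ lies on the path in $T$ from $x$ to at least one of $i,j$. Adding the new nodes one at a time, \eqref{eq:update} extends a distance table at constant cost per entry. Thus each of the fewer than $|A|$ rounds takes time $O(|A|^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:mst}: Common Endpoint}\label{app:mst}

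Suppose that the path in $M$ from $x$ to $z$ begins with the edge $(x,y)$, where $y\ne z$. Kruskal's algorithm rejected $(x,z)$ because this path was already present, so it scanned $(x,y)$ earlier. Hence
\begin{equation}\label{eq:kruskal}
d_{xy}\le d_{xz},\qquad\text{with equality only if } y<z.
\end{equation}

(i) Suppose that an edge $(x,y)$ of $M$ skips $z\in V$. Name its ends so that the path in $M$ from $x$ to $z$ passes through $y$. Since $z$ is interior to $[x,y]$, we have $d_{xz}<d_{xy}$, contrary to \eqref{eq:kruskal}.

(ii) Suppose that two edges $(x,y)$ and $(z,t)$ of $M$ skip $c$ and share no endpoint. Name their ends so that $x,y,\ldots,z,t$ is a path in $M$. Applying \eqref{eq:kruskal} from both ends gives $d_{xy}\le d_{xz}$ and $d_{tz}\le d_{ty}$. Equality in both would require $y<z$ and $z<y$. Therefore
\[
d_{xy}+d_{zt}\;<\;d_{xz}+d_{yt}\;\le\;(d_{xc}+d_{cz})+(d_{yc}+d_{ct})\;=\;d_{xy}+d_{zt},
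\]
which is impossible. So any two edges that skip $c$ meet, and since $M$ has no triangle, they all share one endpoint. There are at least two such edges, because $M$ connects observed nodes in at least three branches at $c$. The common endpoint is thus in $J$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Correctness and Computational Complexity of CLRG}\label{app:main}

Let $U\subseteq J$ be the set of nodes not yet visited.

{\em Invariant:} $G$ is a tree on a subset of $W$ containing $V$, and for every $c\in W$:
\begin{enumerate}
\item[(a)] if $c\in G$, then no edge of $G$ skips $c$;
\item[(b)] if $c\notin G$, then some $u\in U$ is an endpoint of every edge of $G$ that skips $c$.
\end{enumerate}
This holds initially by Lemma~\ref{lem:mst}. At the end $U=\emptyset$, so $G$ contains all of $W$ by (b), and every edge of $G$ is an edge of $T$ by (a). Thus $G=T$, provided that each visit preserves the invariant.

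{\em Induction step:} By Lemma~\ref{lem:rg}, the visit to $v$ replaces the edges at $v$ by $S:=T[A]$. Fix $c\in W$. There are three cases, according to its status before the visit.
\begin{enumerate}
\item {\em $c\in G$.} If $c\in A$, no edge of $S$ skips $c$, by (R2). If $c\notin A$, then $A$ lies in one branch at $c$, since no edge at $v$ skips $c$. By (R3) so does $S$, and $c$ is neither skipped nor created again. So (a) persists. In particular, the new nodes differ from all nodes of $G$, and the result is again a tree on a subset of $W$.

\item {\em $c\notin G$ and $u\ne v$.} The only edge at $v$ that can skip $c$ is $(v,u)$. So the branch at $c$ containing $v$ contains $A\setminus\{u\}$, and by (R3) it contains every node of $S$ except possibly $u$. Hence $c$ is not created, and any edge of $S$ that skips $c$ ends at $u$. So (b) persists.

\item {\em $c\notin G$ and $u=v$.} The tree $G$ is connected and has an observed node in every branch at $c$. Each branch therefore contains an endpoint of an edge that skips $c$. All these edges are at $v$, so $A$ meets every branch. There are at least three branches, so $c$ is created, by (R1). The edges that skipped $c$ are deleted, and no edge of $S$ skips $c$, by (R2). So (a) now holds.
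\end{enumerate}

{\em Cost:} The union of the paths between members of $A$ is $\bigcup_{b\in A}[v,b]$. By (a), a neighbor of $v$ in $G$ lies on none of these paths except its own, so it is a leaf of $S$. The visit thus changes the degree of no existing node other than $v$. Consequently each $v\in J$ still has its degree in $M$ when it is visited, and $|A|\le\Delta(M)+1$. By Lemma~\ref{lem:rg}, the calls of RG cost $O(|J|\,\Delta(M)^3)$ in total.

A minimal tree has fewer than $m$ hidden nodes, and each is created once. Maintaining the distances between all nodes of $G$ therefore costs $O(m^2)$, again by Lemma~\ref{lem:rg}. Finally, Kruskal's algorithm takes time $O(m^2\log m)$. \qed

\begin{thebibliography}{99}

\bibitem[Anandkumar and Valluvan(2013)]{av}
A.~Anandkumar and R.~Valluvan.
Learning loopy graphical models with latent variables: Efficient methods and guarantees.
{\em Annals of Statistics}, 41(2):401--435, 2013.

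\bibitem[Buneman(1971)]{buneman}
P.~Buneman.
The recovery of trees from measures of dissimilarity.
In {\em Mathematics in the Archaeological and Historical Sciences}, pages 387--395. Edinburgh University Press, 1971.

\bibitem[Choi et~al.(2011)]{choi}
M.~J. Choi, V.~Y.~F. Tan, A.~Anandkumar, and A.~S. Willsky.
Learning latent tree graphical models.
{\em Journal of Machine Learning Research}, 12:1771--1812, 2011. arXiv:1009.2722.

\bibitem[Chow and Liu(1968)]{cl}
C.~K. Chow and C.~N. Liu.
Approximating discrete probability distributions with dependence trees.
{\em IEEE Transactions on Information Theory}, 14(3):462--467, 1968.

\bibitem[Compeau and Pevzner(2015)]{cp}
P.~Compeau and P.~Pevzner.
{\em Bioinformatics Algorithms: An Active Learning Approach}.
Active Learning Publishers, second edition, 2015.

\bibitem[Huang et~al.(2019)]{huang}
F.~Huang, U.~N. Niranjan, I.~Perros, R.~Chen, J.~Sun, and A.~Anandkumar.
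Guaranteed scalable learning of latent tree models.
In {\em Uncertainty in Artificial Intelligence}, 2019. arXiv:1406.4566.

\bibitem[Kalaghatgi and Lengauer(2017)]{kl}
P.~Kalaghatgi and T.~Lengauer.
Computing phylogenetic trees using topologically related minimum spanning trees.
{\em Journal of Graph Algorithms and Applications}, 21(6):1003--1025, 2017.

\bibitem[Kruskal(1956)]{kruskal}
J.~B. Kruskal.
On the shortest spanning subtree of a graph and the traveling salesman problem.
{\em Proceedings of the American Mathematical Society}, 7(1):48--50, 1956.

\bibitem[Lake(1994)]{lake}
J.~A. Lake.
Reconstructing evolutionary trees from DNA and protein sequences: Paralinear distances.
{\em Proceedings of the National Academy of Sciences}, 91:1455--1459, 1994.

\bibitem[Waterman et~al.(1977)]{waterman}
M.~S. Waterman, T.~F. Smith, M.~Singh, and W.~A. Beyer.
Additive evolutionary trees.
{\em Journal of Theoretical Biology}, 64:199--213, 1977.

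\bibitem[Zhang and Tan(2021)]{zt}
F.~Zhang and V.~Y.~F. Tan.
Robustifying algorithms of learning latent trees with vector variables.
In {\em Advances in Neural Information Processing Systems}, 2021. arXiv:2106.00885.

\end{thebibliography}

\end{document}
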